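\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Treewidth Determines the Adversarial Fault Tolerance of Memories on Bounded-Degree Networks up to a Polylogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronous deterministic memories are considered whose components suffer adversarial transient faults and whose wires must follow a prescribed network of bounded degree. For a network of treewidth $w$, it is proved that $O(w)$ faults per time step defeat every finite-state memory, however many states its sites have. Conversely, a memory with a bounded number of components per site tolerates $w/\mathrm{polylog}(w)$ faults per step forever. Neither bound depends on the size of the network. The polylogarithmic loss is removed for planar networks, networks with an excluded minor, grids and butterflies. The number of bits that can be stored against $f$ faults per step is also determined, up to a constant factor in the number of bits and a factor in $f$ that is polylogarithmic in the size of the network. In particular, a grid of $n$ sites in fixed dimension $D\ge2$ supports constant redundancy at the optimal level of $\Theta(n^{1-1/D})$ faults per step, and a constant fraction of faults can be tolerated if and only if the network contains an expander of linear size.
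\end{abstract}

\section{Introduction}
A memory built from unreliable components keeps its contents by comparing registers and repairing those that disagree. Which registers can be compared depends on the wiring, and the designer is seldom free to choose it. On a chip, for instance, a signal reaches only nearby components in one time step. A longer connection is a chain of components, any of which can fail. In this paper, we ask how many faults a given wiring can withstand and how much information it can hold.

Taylor \cite{taylor} and Kuznetsov \cite{kuznetsov} showed that constant redundancy suffices when components fail independently, and Varshney \cite{varshney1,varshney2} gave bounds on the resulting storage capacity. Chilappagari and Vasic \cite{cv} treated the adversarial model. Using the expander codes of Sipser and Spielman \cite{ss}, they obtained memories that survive forever while a constant fraction of the components fail in every correcting cycle. Their wiring is itself an expander. Adversarial fault tolerance has since been studied for general computation \cite{anshu}, and for quantum memories whose decoder is routed through a grid according to a timed schedule \cite{links}. Fixed local rules on lattices are known to withstand randomly placed faults \cite{toom,gacs,php}, but this gives no guarantee against an adversary who chooses the locations. In distributed computing, related questions concern almost-everywhere agreement on specially chosen networks \cite{dppu} and mobile faults \cite{oy,dowden}. We know of no earlier result that determines the adversarial fault tolerance of finite-state memories on a general network.

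Our main contribution is to show that the governing quantity is treewidth. Consider a network of maximum degree $\Delta$ and treewidth $w\ge1$. Let $f^*$ be the largest number of faults per step against which a synchronous, deterministic, finite-state memory on this network can keep a bit forever. We prove that
\[
\left\lfloor \frac{c\,w}{\log^a (w+1)}\right\rfloor\ \le\ f^*\ <\ (\Delta+1)(w+1),
\]
where $a$ is an absolute constant and $c>0$ depends only on $\Delta$. The lower bound uses a bounded number of components per site and the same rules at every step. The upper bound allows arbitrary finite state sets and time-dependent rules. We also bound the storage capability at every fault level from both sides by a single graph parameter. There the two fault levels differ by a factor polylogarithmic in the size of the network.

The natural attack on a memory sweeps the network and guards the erased region against information leaking back. Its cost is described by pathwidth, or more precisely by the inspection number \cite{bl}, and is unbounded even on binary trees. Our attack leaves finished regions unguarded. It drives each of them into a set of states from which the adversary can regain control later, whatever leaks in meanwhile. This is possible only because the state sets are finite.

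For the constructions, we place an expander in the network by a routing theorem of Chuzhoy \cite{chuzhoy}, and we use Tanner's codes \cite{tanner} with Z\'emor's decoder \cite{zemor}. The difficulty is that the edges of the expander become long paths. Over many steps, the adversary can plant errors along these paths so that they all arrive together. We give two remedies. The first is a filter in which each fault spoils a bounded number of outputs. It draws on density classification by conservative rules \cite{fuks} and on the stability of comparator networks \cite{yao}. The second spreads a codeword over time with unequal delays. It is related to the convolutional form of quasi-cyclic codes \cite{qc} and to expanding abelian lifts \cite{ackm}.

Section \ref{system} describes the model and the architecture, which is analyzed in Section \ref{analysis}. The converse is proved in Section \ref{converse}. Section \ref{general} derives the two main results, Theorems \ref{thmtw} and \ref{thmcap}. Examples are given in Section \ref{examples} and open questions in Section \ref{discussion}.

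\section{The System Description}\label{system}
We first define memories on a network and the graph parameters that measure them. We then describe the proposed architecture.

\subsection{Definitions}
A \emph{network} is a finite graph $G$ with at least one edge and with maximum degree at most $\Delta$. Its $n$ vertices are called \emph{sites}. A \emph{memory} on $G$ assigns to each site a finite set of states and a rule. The rule computes the next state of the site from the present states of the site and its neighbors. All sites are updated together, and different sites may have different rules. The memory also has a finite set of messages and an initial configuration for each. Its \emph{information storage capability} is the logarithm of the number of messages. Logarithms are to base two.

In a \emph{$b$-bit memory}, every site has at most $2^b$ states. For fixed $b$ and $\Delta$, each site is then a circuit with a bounded number of registers and two-input gates. Such a memory has constant redundancy in Taylor's sense if it stores $\Omega(n)$ bits.

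A \emph{fault} replaces the new state of one site by an arbitrary state. This covers any failure of the gates and registers of that site during that step. An \emph{$f$-execution} starts from the initial configuration of a message and has at most $f$ faults in each step. The \emph{decoding class} of a message is the set of configurations that occur in its $f$-executions.

\begin{defn}
A memory \emph{tolerates $f$ faults per step} if the decoding classes of different messages are disjoint. The largest storage capability of a $b$-bit memory on $G$ that tolerates $f$ faults per step is denoted by $K_b(G,f)$.
\end{defn}

As in \cite{taylor,cv}, the initial writing and the final reading are thus reliable, and no other processing is.

\subsection{Treewidth and Dissections}
A \emph{tree decomposition} of $G$ is a tree whose nodes carry sets of sites, called bags. Every edge of $G$ must lie in a bag, and the bags containing any given site must form a nonempty subtree. The \emph{treewidth} $w$ is the least possible size of the largest bag, minus one.

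For a set $S$ of sites, let $\partial S$ be the set of sites in $S$ that have a neighbor outside $S$.

\begin{defn}
An \emph{$f$-dissection} of $G$ starts with the set of all sites and repeatedly splits one of the current parts into two nonempty parts $A,B$ with $|\partial A|+|\partial B|\le f$. Boundaries are always taken in $G$, and the process may stop at any point. Its \emph{residue} is the total size of the final parts that have more than one site. The least residue of an $f$-dissection is denoted by $N_f(G)$.
\end{defn}

Note that $N_f(G)$ is nonincreasing in $f$.

\subsection{Expanders in a Network}
The \emph{length} of a walk in $G$ is its number of visits to sites, so a walk with no edge has length one. The \emph{load} of a family of walks is the largest total number of visits to one site.

Let $H$ be a directed multigraph on $m$ vertices, with loops allowed, in which all indegrees and outdegrees equal $d$. Let $Q$ be its adjacency matrix divided by $d$, and let $J$ be the matrix with all entries $1/m$. Put $\lambda(H)=\|Q-J\|$, in the operator norm.

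\begin{defn}
An \emph{$m$-frame of load $\kappa$} consists of such a graph $H$ with $\lambda(H)\le1/2$, a site $\phi(u)$ for each vertex $u$, and a walk from $\phi(u)$ to $\phi(v)$ for each edge $u\to v$, where these walks have load at most $\kappa$. A \emph{family of tails of length $\ell$} consists of one walk of length $\ell$ starting at $\phi(u)$ for each vertex $u$.
\end{defn}

Unless stated otherwise, the positive constants $c,C$ and those in asymptotic notation depend only on $\Delta$ and, where a frame is given, on $\kappa$. We use two simple facts about frames.

First, $d\le\kappa$. The power $H^j$, whose edges are the $j$-step walks of $H$, is again a frame. It has $\lambda(H^j)\le2^{-j}$ and load at most $jd^{j-1}\kappa$. Edges can also be repeated. Hence we may assume, at the price of a constant factor in the load, that
\begin{equation}\label{normal}
d\ge200,\qquad \lambda(H)\le\tau/24,\qquad\text{where }\tau=1/50 .
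\end{equation}

Second, graphs $H$ of bounded degree with $\lambda(H)\le1/2$ exist for every $m$ \cite{alon}, and each is a union of $d$ permutations. So if every permutation of some $m$ sites can be realized by walks of load $O(1)$, then $G$ has an $m$-frame of load $O(1)$.

\subsection{The Proposed Memory Architecture}
By the Gilbert--Varshamov bound, for $d\ge200$ there is a binary linear code $\mathcal C_0$ of length $d$, rate at least $3/4$ and minimum distance greater than $2\tau d$.

For each vertex $u$ of the frame, we place a \emph{left station} and a \emph{right station} at $\phi(u)$. An edge $u\to v$ joins the left station of $u$ to the right station of $v$ by two \emph{lines}, one in each direction. A line accepts one bit and delivers one bit in every step. A station reads the bits delivered by its $d$ incoming lines and stores a nearest codeword of $\mathcal C_0$ in $d$ registers. We say that it \emph{emits} this word, whose bits feed its $d$ outgoing lines. A few edges will be \emph{omitted}: their lines are not built, and the stations read zero in their place.

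There are two kinds of lines. A \emph{delay line} is a shift register. A \emph{filter line} is built from combs. A \emph{comb} with parameter $\ell$ takes a bit stream $y$, sets $p_0=q_0=y$, and has $\ell$ stages which compute
\begin{equation}\label{comb}
p_i(t)=p_{i-1}(t-1)\vee q_{i-1}(t-2),\qquad
q_i(t)=p_{i-1}(t-1)\wedge q_{i-1}(t-2)
\end{equation}
for $1\le i\le\ell$. Each stage has three registers, two for its outputs and one for the extra delay. A filter line passes its input through a comb and feeds the stream $q_\ell$ into a second comb. It then passes the stream $p_\ell$ of the second comb through a shift register of length between $1$ and $\ell$. Its output at time $t$ depends only on inputs at times in $[t-5\ell,t-2\ell]$ and on faults at times in $[t-5\ell,t]$.

Stations, comb stages and single shift register cells are called \emph{modules}. We will place consecutive modules at equal or adjacent sites, with $O(1)$ modules per site. The result is an $O(1)$-bit memory, in which one site fault causes $O(1)$ module faults. To show that it tolerates $\lfloor cm\rfloor$ site faults per step, it is enough to show that it tolerates $10^{-7}m$ module faults per step.

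\section{Analysis of the Memory System}\label{analysis}
We show that any $m$-frame supports a memory that tolerates $\Omega(m)$ faults per step, whatever the lengths of its walks. We then show how suitable tails raise the storage capability to $\Omega(n)$.

Write $e(S,T)$ for the number of edges from $S$ to $T$. A $d$-regular bipartite multigraph, finite or infinite, is called \emph{$M$-mixing} if all finite sets $S,T$ on opposite sides satisfy
\[
e(S,T)\le d\left(\frac{|S||T|}{M}+\frac{\tau}{8}\sqrt{|S||T|}\right).
\]
By (\ref{normal}), the graph of left and right stations is $m$-mixing. The next lemma is the usual contraction step for expander codes \cite{ss,zemor}.

\begin{lema}\label{contract}
In an $M$-mixing graph, let $S$ be a set of at most $\tau M/2$ vertices on one side. Then at most $|S|/16$ vertices have more than $\tau d$ edges to $S$.
\end{lema}
\begin{IEEEproof}
The set $T$ of these vertices is finite and satisfies $\tau|T|\le\tau|T|/2+(\tau/8)\sqrt{|S||T|}$.
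\end{IEEEproof}

\subsection{Memories with Filter Lines}
The walks of a frame may have very different lengths. The next lemma uses the longest of them to give every vertex room for a filter that is as long as most of the walks.

\begin{lema}\label{tails}
Given an $m$-frame of load $\kappa$ and $0<\eta<1$, there is an $\ell\ge1$ with two properties. Fewer than $\eta dm$ edges have walks longer than $\ell$, and there is a family of tails of length $\ell$ and load at most $2\lceil4/\eta\rceil\kappa$.
\end{lema}
\begin{IEEEproof}
Let $\ell$ be the length of the $\lceil\eta dm\rceil$-th longest walk. Call an edge long if its walk has length at least $\ell$. The set $Y$ of starting vertices of long edges has size at least $\eta m$.

Put $r=\lceil4/\eta\rceil$. Consider the flow problem on $H$ in which every vertex supplies one unit, every edge has capacity $r$, and every vertex of $Y$ can absorb $r$ units. It has an integral solution provided that
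\[
|X|\le r|X\cap Y|+r\,e(X,\overline X)
\]
for every vertex set $X$. This is clear if $|X\cap Y|\ge\eta m/2$. Otherwise $|\overline X|\ge\eta m/2$, and
\[
e(X,\overline X)\ge d\,(1-\lambda(H))\,|X||\overline X|/m\ge\eta|X|/4 .
\]
The flow gives a path in $H$ from each vertex to $Y$. Extend each path by a long edge, replace its edges by their walks in $G$, and keep the first $\ell$ visits. Each edge of $H$ is used at most $2r$ times.
\end{IEEEproof}

\begin{lema}\label{filter}
Let $\beta\in\{0,1\}$ and let a filter line run at all times $t\in\Z$. Suppose that its input differs from $\beta$ at fewer than $\ell/4$ times and that its modules suffer $k$ faults in total. Then its output differs from $\beta$ at no more than $6k$ times.
\end{lema}
\begin{IEEEproof}
Consider first a comb without faults. The map $(p,q)\mapsto(p\vee q,p\wedge q)$ only reorders two bits. Therefore the number of entries of $p_i$ and $q_i$ that differ from $\beta$ is the same for every $i$, and is twice the number for the input.

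Suppose that $q_\ell(t)=1$. By (\ref{comb}), $q_i(t-2(\ell-i))=1$ for $1\le i\le\ell$. Then $p_i(t-2(\ell-i))=1$, and so $p_\ell(t-(\ell-i))=1$. Thus $p_\ell$ has at least $\ell$ ones. It follows that an input with fewer than $\ell/2$ ones gives $q_\ell\equiv0$.

Suppose that $p_\ell(t)=0$. Then $p_i(t-(\ell-i))=0$ for $1\le i\le\ell$. Hence $q_i(t-(\ell-i))=0$, and so $q_\ell(t+(\ell-i))=0$. It follows that an input with fewer than $\ell/2$ zeros gives $p_\ell\equiv1$.

Now take the whole line, still without faults. If $\beta=0$, the second comb receives only zeros and delivers only zeros. If $\beta=1$, it receives fewer than $\ell/2$ zeros and delivers only ones.

Finally, compare the faulty run with the fault-free run on the same input. Changing one argument of $(p\vee q,p\wedge q)$ changes exactly one of its values. So a stage does not increase the number of entries in which the two runs differ, except that each fault adds at most three. This number is at most doubled at the entrance of the second comb.
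\end{IEEEproof}

\begin{te}\label{thmfilter}
If $G$ has an $m$-frame of load $\kappa$, then $G$ has an $O(1)$-bit memory that stores at least $m$ bits and tolerates $\lfloor cm\rfloor$ faults per step.
\end{te}
\begin{IEEEproof}
Assume (\ref{normal}) and apply Lemma \ref{tails} with $\eta=\tau/(48d)$. Omit the edges whose walks are longer than $\ell$. There are at most $\tau m/48$ of them. For every other edge, use filter lines with parameter $\ell$. The first comb runs outward along the tail of the sending station, the second comb runs back, and the shift register follows the walk of the edge. Each site holds $O(1)$ modules.

A message is an assignment $x$ of bits to all $dm$ edges such that the bits at each station form a word of $\mathcal C_0$. These assignments form a linear space of dimension at least $dm-2m\cdot d/4=dm/2$. Initially every register belonging to the edge $e$ holds $x_e$. A station is \emph{correct} at a given time if it emits its part of $x$. We regard all stations as correct, and all modules as fault-free, at times $t\le0$.

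A \emph{window} is any set of $\ell$ consecutive times. A station is \emph{bad} in a window if it is incorrect at $\ell/24$ or more of these times. We claim that in every window, each side has at most $\tau m/12$ bad stations.

We use induction on the end of the window $W$. Fix a side. Let $S$ be the set of stations on the other side that are bad in at least one of the six disjoint windows immediately before $W$. Then $|S|\le\tau m/2$. Set aside three kinds of stations on the fixed side:
\begin{enumerate}
\item Those with more than $\tau d$ edges to $S$. By Lemma \ref{contract}, there are at most $\tau m/32$.
\item Those with an omitted edge. There are at most $\tau m/48$.
\item Those that, together with their incoming lines, suffer at least $\ell/144$ module faults during $W$ and the six earlier windows. There are at most $144\cdot7\cdot10^{-7}m\le\tau m/48$.
\end{enumerate}
Together these are at most $\tau m/12$ stations.

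Let $v$ be any other station on this side, and consider a line to $v$ from a station outside $S$. The outputs of this line that $v$ uses during $W$ depend only on inputs in the six earlier windows and on faults in all seven. Fewer than $\ell/4$ of those inputs are wrong. We may replace all other inputs by the correct bit and remove all other faults. Lemma \ref{filter} then bounds the number of wrong outputs by six times the number of faults in the line.

Whenever all these lines deliver correct bits and $v$ is not faulty, $v$ sees at most $\tau d$ errors and is correct. Hence $v$ is incorrect at fewer than $6\ell/144=\ell/24$ times in $W$. This proves the claim.

Suppose now that executions of $x$ and $x'$ reach the same configuration, possibly at different times. Continue both for $\ell$ steps without faults. A station that is bad in neither continuation is correct in both at some step, so $x$ and $x'$ agree at that station. Hence the sets $S$ and $T$ of left and right stations at which they disagree have size at most $\tau m/6$. By the distance of $\mathcal C_0$, each station in one of these sets has more than $\tau d$ edges to the other. Lemma \ref{contract} gives $|T|\le|S|/16$ and $|S|\le|T|/16$. Both sets are empty, and $x=x'$.
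\end{IEEEproof}

\subsection{Memories with Delay Lines}
A filter line holds one bit, however long it is. To store more, we let each line carry a different code bit in every step, and we choose the delays so that the graph formed over time is an expander. The next lemma combines the zig-zag argument \cite{rvw} with a random set of small bias, as in \cite{ar}.

\begin{lema}\label{shifts}
Let $H$ satisfy (\ref{normal}), and let $m\ge C\log(2L)$ for a large absolute constant $C$. Then the edges $e$ of $H^2$ can be given shifts $s_e\in\{0,\dots,L-1\}$ such that the following bipartite graph is $mL$-mixing. Each side is $V(H)\times\Z$, and $(u,t)$ is joined to $(v,t+s_e)$ for every $t$ and every edge $e$ from $u$ to $v$ in $H^2$.
\end{lema}
\begin{IEEEproof}
Choose $\sigma(z)\in\{0,\dots,L-1\}$ independently and uniformly for the vertices $z$ of $H$, and put
\[
\psi(\theta)=\frac1m\sum_z \exp(i\theta\sigma(z))-\frac1L\sum_{s=0}^{L-1}\exp(i\theta s).
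\]
For fixed $\theta$, Hoeffding's inequality gives $\Pr(|\psi(\theta)|>\tau/48)\le4\exp(-cm)$. The function $\psi$ is $2L$-Lipschitz. A union bound over $O(L)$ equally spaced points of $[0,2\pi]$ shows that some choice has $|\psi(\theta)|\le\tau/24$ for all $\theta$. Give the edge $u\to z\to v$ the shift $\sigma(z)$.

On square-summable functions on $V(H)\times\Z$, let $Q$ and $J$ act on the first coordinate, and let $(Ug)(z,t)=g(z,t+\sigma(z))$. The normalized adjacency operator of the bipartite graph is $QUQ$. As $U$ is unitary, $\|QUQ-JUJ\|\le2\tau/24$. Define
\[
(Pg)(u,t)=\frac1{mL}\sum_v\sum_{s=0}^{L-1}g(v,t+s).
\]
The Fourier transform in $t$ gives $\|JUJ-P\|\le\sup|\psi|\le\tau/24$. Thus $\|QUQ-P\|\le\tau/8$. Every entry of $P$ is at most $1/(mL)$, and the lemma follows.
\end{IEEEproof}

\begin{te}\label{thmdelay}
Suppose that $G$ has an $m$-frame and a family of tails of length $\ell$, both of load at most $\kappa$. Suppose also that $n\le\kappa m\ell$ and that $m\ge C\log(2\ell)$, with $C$ sufficiently large. Then $G$ has an $O(1)$-bit memory that stores at least $cn$ bits and tolerates $\lfloor cm\rfloor$ faults per step.
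\end{te}
\begin{IEEEproof}
Assume (\ref{normal}) and build the stations on the frame $H^2$, whose degree we now call $d$. Its walks have total length $O(n)=O(m\ell)$. Hence there is a multiple $L=O(\ell)$ of $\ell$ such that at most $\tau m/48$ walks are longer than $L$. Omit these edges, and take the shifts from Lemma \ref{shifts}.

For any other edge $e$ from $u$ to $v$, use delay lines with $2L+s_e-1$ cells from left to right and $3L-s_e-1$ cells from right to left. Each line first runs out and back along the tail of its sender, as far as needed, with $O(L/\ell)$ cells per visit. It then follows the walk of $e$, with one cell per visit. A bit emitted by $u$ on $e$ at time $t$ is used by $v$ for its emission at time $t+2L+s_e$. The bit that $v$ then emits on $e$ is used by $u$ for its emission at time $t+5L$.

A \emph{codeword} is a family of bits $x_e(t)$, of period $5L$ in $t$, such that
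\[
\big(x_e(t)\big)_{e\text{ at }u}\in\mathcal C_0,\qquad
\big(x_e(t-2L-s_e)\big)_{e\text{ at }v}\in\mathcal C_0
\]
for all left stations $u$, right stations $v$ and times $t$. These are the correct emissions. The codewords form a space of dimension at least $5Ldm/2$ that is invariant under time shifts. Take one codeword from each orbit as a message. The storage capability is at least $5Ldm/2-\log(5L)\ge cn$. Initialize the registers as if all emissions at times $t\le0$ had been correct and there had been no faults.

A window now consists of $L$ consecutive times. Put $M=mL$. We claim that in every window, each side makes at most $\tau M/12$ incorrect emissions.

All delays between emissions lie in $[2L,3L]$, so the emissions of one side in a window $W$ use emissions of the other side in two earlier windows. By induction, the set $S$ of incorrect emissions among the latter has size at most $\tau M/6$. In either direction, the graph that joins each emission to those that use it is the graph of Lemma \ref{shifts}, with one side shifted in time. An emission in $W$ is correct unless one of the following holds:
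\begin{enumerate}
\item It has more than $\tau d$ edges to $S$. This accounts for at most $\tau M/96$ emissions.
\item Its station has an omitted edge. This accounts for at most $\tau M/48$.
\item Its station is faulty at that time, or one of the bits it uses met a fault in transit. Each module fault affects one emission in this way, and only faults from $4L$ steps matter. This accounts for at most $4\cdot10^{-7}M\le\tau M/48$.
\end{enumerate}
The claim follows.

Suppose that executions of $x$ and $x'$ reach the same configuration. Shift the second in time so that they do so simultaneously, and continue both without faults. By the claim and by periodicity, the correct emissions for $x$ and for the shifted $x'$ differ in at most $\tau M/6$ places per side in every window. Let $\mu$ be the largest such number. Each differing emission has more than $\tau d$ edges to differing emissions in two earlier windows. Lemma \ref{contract} gives $\mu\le2\mu/16$, so $\mu=0$. Thus $x$ and $x'$ lie in the same orbit, and they are the same message.
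\end{IEEEproof}

\section{The Converse}\label{converse}
In this section the rules may depend on time. We produce executions that reach the same configuration at the same time, so the bounds hold even if the reader knows how long the memory has run.

Fix a memory and a set $S$ of sites. A \emph{point} of $S$ is a time together with a configuration on $S$. In an \emph{$S$-run} from a point, the sites of $S\setminus\partial S$ follow their rules, while the sites of $\partial S$ take arbitrary states at each later time. Two facts follow from the definition:
\begin{itemize}
\item As long as no fault occurs in $S$, the restriction of an execution to $S$ is an $S$-run.
\item The adversary can force any $S$-run from the current point by faults in $\partial S$ alone.
\end{itemize}
A point is \emph{reachable} from another if an $S$-run, possibly with no steps, leads to it. A point $y$ is \emph{confluent} if, for any finitely many points reachable from $y$, there is a single point reachable from all of them.

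\begin{lema}\label{confluent}
From every point of $S$, some confluent point is reachable.
\end{lema}
\begin{IEEEproof}
Let $R_t(y)$ be the set of configurations reachable from $y$ at time $t$, and put
\[
\nu(y)=\liminf_{t\to\infty}|R_t(y)|.
\]
This is a positive integer because the state sets are finite. Among the points reachable from the given one, choose $y$ with $\nu(y)$ least.

Let $z_1,\dots,z_k$ be reachable from $y$. For all large $t$ we have $R_t(z_j)\subseteq R_t(y)$, and also $|R_t(z_j)|\ge\nu(z_j)\ge\nu(y)$. There are arbitrarily large $t$ with $|R_t(y)|=\nu(y)$. At such a time all the sets $R_t(z_j)$ equal the nonempty set $R_t(y)$.
\end{IEEEproof}

\begin{te}\label{thmconv}
For all integers $b,f\ge1$, we have $K_b(G,f)\le b\,N_f(G)$. The bound also holds for time-dependent rules.
\end{te}
\begin{IEEEproof}
Fix an $f$-dissection of residue $N_f(G)$. We run one execution for each message, side by side, and from time to time we discard some of them. A part $S$ is \emph{settled} if the current points of $S$ in all remaining executions are reachable from one confluent point. A settled part stays settled as long as no fault occurs in it, whatever happens elsewhere.

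We show by induction that each part $S$ of the dissection can be settled, from any starting time and any configurations, with at most $f$ faults per step, all inside $S$. It suffices to make the remaining executions agree on $S$ at some time. After that, Lemma \ref{confluent} lets us force one common $S$-run to a confluent point, using $|\partial S|\le f$ faults per step. There are three cases.

If $S$ is a single site, one fault sets it to the same state in all executions.

If $S$ is a final part with more than one site, classify the executions by their current configuration on $S$ and keep a largest class. At least a fraction $2^{-b|S|}$ of them remains.

Otherwise $S$ is split into $A$ and $B$. Settle $A$, and then settle $B$. The second phase places no fault in $A$, so both parts are now settled. By confluence, there are $A$-runs, one for each remaining execution, that lead to a common point. The same holds for $B$. Extend the runs that finish earlier by a common continuation, so that all finish at the same time. In each execution, force its $A$-run and its $B$-run together. This takes $|\partial A|+|\partial B|\le f$ faults per step, and afterwards the executions agree on $S$.

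Apply this procedure to the set of all sites. Each final part is treated once, so at least a fraction $2^{-bN_f(G)}$ of the executions remains. They all reach the same configuration. If the memory tolerates $f$ faults per step, only one can remain.
\end{IEEEproof}

\textit{Remark:} The state sets must be finite. Suppose that the new state of a site is the full list of the old states of itself and its neighbors, and that all sites start at $0$ or all start at $1$. Let $X_t$ be the set of sites at which two $f$-executions of these messages differ at time $t$. Then $X_{t+1}$ contains $X_t$ and its neighbors, apart from at most $2f$ sites. In a complete binary tree of depth $h$, a set with at most $2f$ outside neighbors has at most $6f$ outgoing edges. Its size is therefore a signed sum of at most $6f+1$ subtree sizes. For fixed $f$ there are only polynomially many such sums in $h$. For large $h$, some $2f+1$ consecutive integers in $[1,n]$ are thus not of this form, and $|X_t|$ cannot descend past them. So with infinite state sets, a reader who knows the time can always recover the bit, although the treewidth is one.

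\section{Fault Tolerance and Storage Capability of Arbitrary Networks}\label{general}
It remains to find frames in a given network. A set $T$ of vertices, called terminals, is \emph{$\alpha$-well-linked}, where $0<\alpha\le1$, if every partition $(A,B)$ of the vertices of the graph satisfies
\[
e(A,B)\ge\alpha\min(|A\cap T|,|B\cap T|).
\]
We use the following routing theorem.

\begin{lema}[Chuzhoy \cite{chuzhoy}]\label{routing}
There is an absolute constant $a\ge1$ with the following property. Any $\alpha$-well-linked set of $k\ge2$ terminals can be partitioned into groups of size $O(\alpha^{-1}\log^a k)$ so that every collection of disjoint terminal pairs that contains at most one terminal from each group can be joined by paths that use each edge $O(1)$ times.
\end{lema}

We allow up to $\Delta$ terminals at one site. To apply the lemma, attach each terminal as a new vertex of degree one, which preserves $\alpha$-well-linkedness. Choose one terminal from each group. Apart from fixed points, a permutation of the chosen terminals is a union of three matchings. As $G$ has bounded degree, we obtain an $m$-frame of load $O(1)$ whose vertices sit at
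\begin{equation}\label{framesize}
m\ge c\,\alpha k/\log^a k
\end{equation}
distinct terminals. We can now prove the main theorem.

\begin{te}\label{thmtw}
For every $\Delta$ there are $b$ and $c>0$ such that the following holds for every network of maximum degree at most $\Delta$ and treewidth $w$.
\begin{enumerate}
\item No finite-state memory with two or more messages tolerates $(\Delta+1)(w+1)$ faults per step, even if its rules depend on time.
\item Some $b$-bit memory with time-independent rules stores at least $cw/\log^a(w+1)$ bits and tolerates $\lfloor cw/\log^a(w+1)\rfloor$ faults per step.
\end{enumerate}
\end{te}
\begin{IEEEproof}
For the first statement, by Theorem \ref{thmconv} it suffices to show that $N_f(G)=0$ for $f=(\Delta+1)(w+1)$. Root a tree decomposition with bags of size at most $w+1$. Assign each site to the highest node whose bag contains it. Let $S_z$ be the set of sites assigned to the node $z$ or its descendants.

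The set $S_z$ is a disjoint union of pieces of two kinds: the sets $S_y$ for the children $y$ of $z$, and single sites in the bag of $z$. Every neighbor of $S_y$ outside $S_y$ lies in the bag of $z$. Hence the boundary of any union of pieces consists of sites in this bag or adjacent to it, and there are at most $f$ such sites. Split off the nonempty pieces one at a time. At each split, $\partial A$ and $\partial B$ are disjoint sets of such sites, so $|\partial A|+|\partial B|\le f$. Continuing inside each $S_y$ gives a dissection of residue zero.

For the second statement, a graph of treewidth $w$ has a set of $w+1$ vertices in which any two subsets of the same size $j$ are joined by $j$ disjoint paths \cite{hw}. This set is $1$-well-linked. Apply (\ref{framesize}) and Theorem \ref{thmfilter}.
\end{IEEEproof}

The next theorem shows that $N_f(G)$ also gives a lower bound on the storage capability.

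\begin{te}\label{thmcap}
For every $\Delta$ there are $b$ and $c,C>0$ such that, for every network with $n$ sites and maximum degree at most $\Delta$, and every integer $f\ge1$,
\[
c\,N_F(G)\ \le\ K_b(G,f)\ \le\ b\,N_f(G),\qquad F=Cf\log^{a+2}n .
\]
\end{te}
\begin{IEEEproof}
The upper bound is Theorem \ref{thmconv}. For the lower bound, put $g=\lceil C'f\log^{a+1}n\rceil$, with $C'$ large. We dissect $G$ as follows. If a part is disconnected, split it without cutting any edge. If a connected part $S$ has a partition with fewer than $g$ crossing edges and with both sides of size at least $|S|/(16\Delta)$, split it there. Stop when neither is possible.

Each part arises from $O(\log n)$ splits of the second kind, so it has $O(g\log n)$ outgoing edges. This is therefore an $F$-dissection for a suitable $C$, and its final parts with more than one site have total size at least $N_F(G)$. Memories on disjoint parts can run side by side. It thus suffices to store $c|S|$ bits against $f$ faults per step in each such part $S$. From now on we work in the subgraph induced by $S$, which is connected.

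\emph{Choice of terminals.} A bisection of $S$ cuts at least $g$ edges, so $k=\lfloor g/\Delta\rfloor$ is at most $|S|/2$. The tour around a spanning tree makes $2|S|-2$ visits. It uses each edge at most twice and each site at most $\Delta$ times. Take $k$ consecutive segments of the tour, each of length $s=\lfloor(2|S|-2)/k\rfloor$, so that $ks\ge|S|/2$. Put a terminal at the start of each segment.

Consider a partition of $S$ with fewer than $k/16$ crossing edges. Its smaller side has fewer than $|S|/(16\Delta)$ sites. This side receives fewer than $|S|/16$ visits, so it contains fewer than $k/8$ whole segments. Also, fewer than $k/8$ segments cross the partition. Hence one side of every such partition has fewer than $k/4$ terminals.

\emph{A well-linked subset.} Let $\mu(Z)$ be the number of terminals in $Z$. Choose an inclusion-maximal $Z\subseteq S$, possibly empty, with
\[
\mu(Z)<k/4,\qquad e(Z,S\setminus Z)\le\mu(Z)/16 .
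\]
Let $T$ be the set of terminals outside $Z$, so that $|T|>3k/4$. We claim that $T$ is $1/16$-well-linked.

If not, some set $A$ has $e(A,S\setminus A)<|A\cap T|/16$ and $|A\cap T|\le|T|/2$. The strictly larger set $Z'=Z\cup A$ then satisfies $\mu(Z')\le5k/8$ and
\[
e(Z',S\setminus Z')\le\mu(Z')/16<k/16 .
\]
Its complement has at least $3k/8$ terminals, so $\mu(Z')<k/4$. This contradicts the choice of $Z$.

By (\ref{framesize}), there is an $m$-frame of load $O(1)$ on a subset $X$ of $T$, with $m\ge ck/\log^a n$.

\emph{Tails.} Put $j=\lfloor|T|/m\rfloor$ and $\ell=js$. Then $m\ell\ge s|T|/2\ge|S|/6$. Starting with the first terminal of $T$ on the tour, take every $j$-th terminal of $T$ until a set $Y$ of $m$ terminals is obtained. The stretches of the tour of length $\ell$ that begin at these terminals share no visit.

For every $A\subseteq S$,
\[
|X\cap A|-|Y\cap A|\le\min(|T\cap A|,|T\setminus A|)\le16\,e(A,S\setminus A).
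\]
By the max-flow min-cut theorem, $X$ can be matched to $Y$ by paths that use each edge at most $16$ times. Continue each path along the corresponding stretch of the tour and keep its first $\ell$ visits. This gives tails of length $\ell$ and load $O(1)$.

By the choice of $g$, the ratio $m/(f\log n)$ exceeds any prescribed constant when $C'$ is large. Since $\ell\le2n$, Theorem \ref{thmdelay} applies to $S$ and gives the required memory.
\end{IEEEproof}

\section{Examples}\label{examples}
In several familiar networks, frames can be found without Lemma \ref{routing}. The bounds on the number of faults then match up to a constant factor. All memories constructed in this section have $O(1)$ bits per site.

\subsection{Planar Networks and Excluded Minors}
A planar graph of treewidth $w$ has an $m\times m$ grid minor with $m=\Omega(w)$ \cite{rst}. The same holds for graphs that exclude any fixed minor, with a constant depending on that minor \cite{dh}. Choose one site in each diagonal branch set. To route a permutation $\pi$, join site $i$ to site $\pi(i)$ by a path through the branch sets of row $i$ and column $\pi(i)$. These paths have load at most two.

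By Theorems \ref{thmfilter} and \ref{thmtw}, the largest number of faults per step tolerated on such a network of bounded degree lies between $\lfloor cw\rfloor$ and $(\Delta+1)(w+1)$. In particular, it is less than $2\Delta+2$ on every tree.

\subsection{Grids and Butterflies}
Fix $D\ge2$. The grid $\{1,\dots,L\}^D$ has $n=L^D$ sites and treewidth at most $L^{D-1}$. Take the $m=L^{D-1}$ sites of one face, with the perpendicular lines as tails. By repeated use of K\"onig's edge-coloring theorem, a permutation of the face is a product of $2D-3$ permutations, each of which changes only one coordinate \cite{leighton}. To route one of these, send the site with value $i$ in that coordinate to depth $i$, then across, and then back to the face. The load is bounded.

For large $L$, Theorem \ref{thmdelay} gives a memory with nearest-neighbor wires and constant redundancy that tolerates $\Omega(n^{1-1/D})$ faults per step forever. By Theorem \ref{thmtw}, this order is optimal even for a single bit.

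The butterfly with $2^k$ rows and $k+1$ levels routes every permutation of its first level with bounded load, by a forward and a backward pass \cite{leighton}. Its rows serve as tails. Its treewidth is $O(2^k)$, since deleting the first level leaves two butterflies with half as many rows. For large $k$, it therefore supports constant redundancy at the optimal level of $\Theta(n/\log n)$ faults per step.

\subsection{A Constant Fraction of Faults}
Call a graph an $\epsilon$-expander if every set $A$ of at most half its vertices has at least $\epsilon|A|$ outside neighbors. Consider a sequence of bounded-degree networks with $n\to\infty$. We show that they can store a bit against $\Omega(n)$ faults per step if and only if, for some fixed $\epsilon>0$, they contain $\epsilon$-expanders on $\Omega(n)$ sites.

Suppose that such memories exist. Theorem \ref{thmtw} gives $w=\Omega(n)$. It is shown in \cite{bptw} that $w\le2n_\epsilon+2\epsilon n$, where $n_\epsilon$ is the largest number of vertices in a subgraph that is an $\epsilon$-expander. Hence $n_\epsilon=\Omega(n)$ for small $\epsilon$.

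Conversely, add loops to such a subgraph to make it $2\Delta$-regular. By Cheeger's inequality, a bounded power of it is a frame of bounded load. Theorem \ref{thmfilter} then gives a memory of constant redundancy that tolerates $\Omega(n)$ faults per step. Thus expansion, which is a sufficient condition in \cite{cv}, is in this form also necessary.

\section{Discussion}\label{discussion}
For general networks, a factor polylogarithmic in $w$ remains between the two parts of Theorem \ref{thmtw}. It comes entirely from Lemma \ref{routing}, and any better bound on the size of frames carries over through Theorem \ref{thmfilter}. We do not know whether every network of bounded degree tolerates $\Omega(w)$ faults per step. No attempt was made to optimize the constants.

In Theorem \ref{thmcap}, the loss is polylogarithmic in $n$. One reason is the depth of the dissection. Another is the condition $m\ge C\log(2\ell)$ in Theorem \ref{thmdelay}, which reflects the fact that abelian lifts of more than exponential order cannot expand \cite{ackm}. Filter lines need no such condition, but they hold one bit each. A line with the advantages of both kinds would be a step toward a loss that depends only on $f$.

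The constructions extend to the independent failure model at low rates. If a memory tolerates $f$ faults per step and each site fails independently with probability at most $f/(2n)$, the Chernoff bound shows that the probability of memory failure within $t$ steps is at most $t\exp(-f/6)$. The converse concerns worst-case faults, placed with knowledge of the stored message, and the attack may take a very long time. It remains open how long a memory on a network of small treewidth can resist, and what changes if the memory has private randomness or the adversary has limited computing power.

\end{document}
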